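# Which $\ell_p$-Norm Makes a Join Linear?

Claude

*Autonomous unpublished manuscript*

## Abstract

Acyclic joins can be decided in linear time on all databases, and all joins can be decided in linear time on databases of bounded degree. The $\ell_p$-norms of degree sequences connect these two facts. Let $M_p$ be the largest sum of $p$-th powers of the degrees in a column, so that $M_1$ is the size of the largest relation. We ask for the least $p$ at which a given connected query without self-joins becomes linear in $M_p$.

For the output size, we show that this threshold is exactly the value of a linear program over partitions of the variables. For deciding emptiness in almost linear time, it is at most the *connected cover width*, the variant of generalized hypertree width that forbids Cartesian products. Assume the Exponential Time Hypothesis, and that triangles cannot be detected in almost linear time. We prove that, for every query of bounded arity, this width is then optimal up to a factor polylogarithmic in the width. For unbounded arity, the same hypotheses give a dichotomy. One algorithm and one norm suffice for a recursively enumerable class of queries if and only if the class has bounded submodular width and its geodesic cycles have bounded length.

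## 1 Introduction

There are two classical reasons for a join to be easy. If the query is acyclic, then it can be decided in linear time, however skewed the data is [25]. If the data has bounded degree, then every fixed query can be decided in linear time [23]. A cyclic query on moderately skewed data is covered by neither statement.

Abo Khamis, Nakos, Olteanu and Suciu [3] measure skew by the $\ell_p$-norms of degree sequences. They take the norms as given, and derive a bound on the output size together with an algorithm that meets it. One of their examples shows that the cycle of length $p+1$ has at most $\|\deg\|_p^p$ answers. Hence this query has linear output whenever the $p$-th moment of the degrees is linear, even if some degrees are polynomially large.

In this paper we take the query as given and solve for the norm: *which moment of the degrees must be small for the query to become linear?* To our knowledge this parameter of a query has not been studied. It turns out to depend both on the width of the query and on distances between its variables, which the usual width measures ignore.

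### 1.1 A Motivating Example

Consider the cycle and the wheel:
$$C_k=\bigwedge_{i\in\mathbb Z_k}R_i(X_i,X_{i+1}),\qquad W_k=C_k\wedge\bigwedge_{i\in\mathbb Z_k}S_i(Z,X_i).$$
Suppose that $\sum_u\deg(u)^p\le M$ in every column. As we will see, any connected join of $p$ atoms then has at most $M$ answers.

We can decide $C_k$ by computing its two halves and matching their endpoints. This takes time $\tilde O(M)$ when $p\ge\lceil k/2\rceil$. We will prove that $p=\Omega(k)$ is necessary, unless triangles can be detected in almost linear time.

The wheel contains the cycle and has larger treewidth. However, it has a tree decomposition with bags $\{Z,X_0,X_i,X_{i+1}\}$, and three spokes cover each bag. So $p=3$ suffices for every $k$.

### 1.2 Problem Definition

Throughout the paper, a *query* is a join
$$Q(\mathbf X)=\bigwedge_{j\in[m]}R_j(\mathbf Y_j)$$
with at least two variables, distinct relation names, and a connected Gaifman graph $H$. Here $H$ joins two variables if they share an atom, and $d(U,V)$ denotes distance in $H$. Relations are sets, and $N\ge2$ is the size of the largest one. Algorithms are deterministic, and constants in running times may depend on $Q$.

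For a database $D$ and a real $p\ge1$, define
$$M_p(D)=\max_{j,\;U\in\mathbf Y_j}\|\deg_{R_j}(\mathbf Y_j|U)\|_p^p=\max_{j,\;U\in\mathbf Y_j}\sum_u|\sigma_{U=u}(R_j)|^p .$$
If all degrees are at most $\Delta$, then $N\le M_p\le N\Delta^{p-1}$. If every column has $O(Ni^{-\beta})$ values of degree $i$, then $M_p=O(N)$ for all $p<\beta-1$.

Call $Q$ *$\ell_p$-linear* if, for every $\varepsilon>0$, emptiness of $Q(D)$ can be decided in time $O(M_p(D)^{1+\varepsilon})$. The *critical norm* $\tau(Q)$ is the infimum of such $p\ge1$.

**Problem 1.** Given $Q$, find the least $p$ for which $|Q(D)|=O(M_p(D))$, and find $\tau(Q)$.

Our lower bounds on time use the Exponential Time Hypothesis (ETH) and the *Triangle Hypothesis* [1]. The latter says that, for some $\delta\in(0,1]$, no algorithm detects a triangle in a graph with edge set $E$ in time $O(|E|^{1+\delta})$.

### 1.3 Main Results

**Contribution 1: The exact threshold for the output size.** For a partition $\pi$ of $\mathbf X$, let $\pi(S)$ be the number of blocks that meet $S$. Define $\kappa(Q)$ as the minimum of $\sum_jx_j$ over all $x\ge0$ such that
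$$\sum_jx_j\,(\pi(\mathbf Y_j)-1)\ \ge\ \pi(\mathbf X)-1\qquad\text{for every partition }\pi. \tag{1}$$
Connectivity makes the all-ones vector feasible, and $1\le\kappa(Q)\le m$.

**Theorem 1.1.** *If $p\ge\kappa(Q)$, then $|Q(D)|\le M_p(D)$ for every $D$. If $1\le p<\kappa(Q)$, then for some $\varepsilon>0$ there are arbitrarily large $D$ with $|Q(D)|\ge M_p(D)^{1+\varepsilon}$.*

**Contribution 2: The critical norm for bounded arity.** A set of atoms is *connected* if it can be ordered so that each atom after the first shares a variable with an earlier one. Let $\mathrm{cc}(B)$ be the least size of a connected set of atoms whose variables include $B$. The *connected cover width* $\mathrm{ccw}(Q)$ is the minimum, over tree decompositions of $H$, of the largest value $\mathrm{cc}(B)$ of a bag.

**Theorem 1.2.** *Let $k=\mathrm{ccw}(Q)$, and let $a$ be the maximum arity in $Q$.*

*(a) $|Q(D)|$ can be computed in time $O(M_k(D)\log N)$. In particular, $\tau(Q)\le k$.*

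*(b) Under ETH and the Triangle Hypothesis, there is a constant $c>0$, independent of $Q$, such that*
$$\tau(Q)\ \ge\ \frac{c\,k}{a\log^3(ak)}.$$

The algorithm in (a) uses only binary joins and one tree decomposition. Part (b) is our main result. It holds for each individual query and against all algorithms, including those that partition the data or multiply matrices.

**Contribution 3: A dichotomy for unbounded arity.** Without a bound on the arity, $\mathrm{ccw}$ is the wrong parameter (Example 2.3). A cycle of $H$ is *geodesic* if distances along it equal distances in $H$. Let $\gamma(Q)$ be the length of the longest geodesic cycle, with $\gamma(Q)=2$ if $H$ is a tree. Let $\mathrm{subw}(Q)$ be the submodular width, recalled in Sec. 3.

**Theorem 1.3.** *(a) For $p=128\,\mathrm{subw}(Q)^2\gamma(Q)$, emptiness of $Q(D)$ can be decided in time $O(M_p(D)\,\mathrm{polylog}\,N)$.*

*(b) Under the Triangle Hypothesis, $\tau(Q)\ge\delta\gamma(Q)/12$.*

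**Corollary 1.4.** *Assume ETH and the Triangle Hypothesis. For a recursively enumerable class $\mathcal Q$ of queries, the following are equivalent:*

1. *For some $p$ and some computable $f$, one algorithm decides emptiness for all $Q\in\mathcal Q$ in time $f(Q)\,M_p(D)\,(\log N)^{f(Q)}$.*
2. *Both $\mathrm{subw}$ and $\gamma$ are bounded on $\mathcal Q$.*

**Closely related work.** The algorithms of Jayaraman, Ropell and Rudra [19] and of [3] run in time proportional to an $\ell_p$-bound on the full output. PANDA [4] and PANDAExpress [5] also exploit tree decompositions, and the latter accepts $\ell_p$-constraints. Their running time is the value of an optimization problem over polymatroids. These works do not determine when that value is linear. We use PANDA as a black box in Theorem 1.3(a). Marx's lower bounds [21, 22] concern the exponent of $N$. They cannot separate long cycles from short ones, since all cycles have treewidth two.

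For graphs, the upper bound in Theorem 1.1 is Sidorenko's inequality [24]: a connected graph on $n$ vertices has at most $\sum_v\deg(v)^{n-1}$ homomorphisms into any graph. Theorem 1.1 finds the optimal exponent for every hypergraph. Condition (1) is a fractional form of weak partition-connectivity [16].

Lanzinger et al. [20] consider decompositions without Cartesian products as a practical preference. Theorem 1.2 identifies a cost measure for which they are nearly optimal. Diestel and Müller [12] bound the related *connected treewidth* in terms of treewidth and geodesic cycles; see also [18]. For binary relations, their theorem and Sidorenko's together imply the algorithmic half of Corollary 1.4. For unbounded arity that route is unavailable. Long cycles are also the obstacle to linear-time counting in graphs of bounded degeneracy [6]. There the relevant cycles are the induced ones, so large wheels are hard.

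## 2 Applications

### 2.1 Output Size

**Example 2.1.** Suppose $Q$ has $n$ variables and binary atoms. The partition into singletons gives $\kappa\ge n-1$, and a spanning tree attains this value.

Higher arities give fractional thresholds. The Loomis–Whitney query on $n\ge3$ variables has one atom for each set of $n-1$ variables. The partition into singletons gives $\kappa\ge\frac{n-1}{n-2}$. A partition with $b$ blocks, $s$ of them singletons, has $\sum_j(\pi(\mathbf Y_j)-1)=n(b-1)-s$. Since $s\le b-1$ or $s=b=n$, we have $s\le n(b-1)/(n-1)$, so equal weights attain the bound. For $n=4$ this says that $|Q(D)|\le M_{3/2}(D)$, and that $3/2$ is optimal.

### 2.2 Query Evaluation

**Example 2.2 (Width and length multiply).** Replace each edge of the clique $K_t$, $t\ge3$, by a path of $r$ binary atoms. The treewidth is $t-1$, and $\gamma\le4r+1$. We claim that $\mathrm{ccw}=\Theta(tr)$.

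For the upper bound, use one bag for the $t$ branch vertices and one for each path. For the lower bound, consider the balls of radius $r/2$ around the branch vertices. They pairwise touch, so some bag contains a point of each. Any vertex is at distance less than $r/2$ from at most two of these balls. A connected cover of the bag therefore has at least $r/2$ vertices at distance less than $r/2$ from each chosen point, and each vertex is counted at most twice. It has at least $tr/4$ vertices in total.

Under the two hypotheses, Theorem 1.2 shows that the critical norm is $tr$ up to polylogarithmic factors. Treewidth and cycle length taken separately would give at most $O(t+r)$.

**Example 2.3 (Arity matters).** Grohe and Marx [17] construct queries with a fractional edge cover of weight $2$ and unbounded generalized hypertree width. Add one new variable to all atoms. Then $\mathrm{ccw}$ is still unbounded. Every atom now meets the block of the new variable, so the old edge cover satisfies (1). Proposition 4.1 and Lemma 7.1 below give $\tau\le\kappa\le2$.

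## 3 Background

**Polymatroids.** A *polymatroid* is a monotone submodular function $h:2^{\mathbf X}\to\mathbb R_+$ with $h(\emptyset)=0$. We write $h(S|T)=h(S\cup T)-h(T)$. For nonempty $W$, the *step function* $h^W(S)$ is $1$ if $S$ meets $W$, and $0$ otherwise. Nonnegative combinations of step functions are called *normal*. We call $h$ *$(p,b)$-bounded* if
$$h(U)+p\,h(\mathbf Y_j|U)\le b\qquad\text{for all }j\text{ and all }U\in\mathbf Y_j .$$

**Fact 3.1** ([3, Lemma 4.1, Theorems 5.2 and 6.1], building on [2]). *The entropy of any distribution on $Q(D)$ is a $(p,\log M_p(D))$-bounded polymatroid. The supremum of $h(\mathbf X)$ over $(p,b)$-bounded polymatroids equals the supremum over the normal ones.*

**Normal databases.** Let $\mathcal W=(W_i)_{i\in I}$ be a finite family of nonempty sets of variables, with repetitions allowed. Put $I(S)=\{i:W_i\cap S\ne\emptyset\}$. The polymatroid of the family is $g(S)=|I(S)|$. Its *load* and *boundary* are
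$$L=\max_Ug(U),\qquad\lambda=\max_{j,\;U\in\mathbf Y_j}g(\mathbf Y_j|U).$$
The following database $D(\mathcal W,z)$ is a normal database in the sense of [3]. Each assignment $I(\mathbf Y_j)\to[z]$ contributes one tuple to $R_j$, whose $U$-entry is the restriction of the assignment to $I(U)$. Column $U$ of $R_j$ has $z^{g(U)}$ values, each of degree $z^{g(\mathbf Y_j|U)}$. Distinct assignments $I\to[z]$ give distinct answers. Hence
$$M_p(D(\mathcal W,z))\le z^{L+p\lambda},\qquad|Q(D(\mathcal W,z))|\ge z^{g(\mathbf X)}. \tag{2}$$

**Tree decompositions.** The *submodular width* [22] is the least $w$ with this property: every polymatroid $g$ with $g(\mathbf Y_j)\le1$ for all $j$ admits a tree decomposition whose bags satisfy $g(B)\le w$. We always have $w\ge1$.

Write $\partial K$ for the set of vertices outside $K$ with a neighbor in $K$. Call a set $B$ *proper* if:

- no component $K$ of $H-B$ has $\partial K=B$; and
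- any two nonadjacent members of $B$ lie in $\partial K$ for some component $K$ of $H-B$.

**Fact 3.2** (Bouchitté and Todinca [7]). *The maximal cliques of a minimal triangulation of $H$ are proper. Consequently, any tree decomposition can be replaced by one whose bags are proper, each contained in an original bag.*

**Fact 3.3** (Filtser et al. [15, Theorem 3]). *There is an integer $s$ with $2\le s\le(\mathrm{tw}(H)+1)^{O(1)}$ such that, for every $r>0$, some family of vertex sets, called clusters, has the following properties. Each cluster has diameter at most $6r$ in $H$. Each ball of radius $r$ lies in a cluster. Each vertex lies in at most $s$ clusters.*

**Hardness.** We use two results of Marx.

**Fact 3.4** ([21], in the form of [9, Theorem 2.7]). *Under ETH there is a constant $\alpha_0>0$ such that, for every fixed graph $\Gamma$ with $\mathrm{tw}(\Gamma)\ge2$, binary constraint satisfaction with primal graph $\Gamma$ and domain size $z$ cannot be decided in time $O(z^{\alpha_0\mathrm{tw}(\Gamma)/\log\mathrm{tw}(\Gamma)})$.*

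**Fact 3.5** ([22]). *Under ETH, if a recursively enumerable class of queries has unbounded submodular width, then no algorithm decides emptiness for it in time $f(Q)N^{O(1)}$ with $f$ computable.*

## 4 Proof of Theorem 1.1

The upper bound follows from the next proposition, applied to the entropy of the uniform distribution on $Q(D)$.

**Proposition 4.1.** *If $p\ge\kappa(Q)$, then every $(p,b)$-bounded polymatroid has $h(\mathbf X)\le b$.*

*Proof.* By Fact 3.1 we may assume that $h=\sum_W\alpha_Wh^W$.

We first uncross the sets $W$. Consider all nonnegative coefficient vectors that give the same $h(\mathbf X)$, the same values $h(U)$, and no larger values $h(\mathbf Y_j)$. They form a compact set, and we choose one that maximizes $\sum_W\alpha_W|W|^2$. Suppose two sets $W,W'$ in its support intersect and are incomparable. Move a small weight from each of them to $W\cap W'$ and $W\cup W'$. This preserves $h(\mathbf X)$ and all $h(U)$, increases no $h(\mathbf Y_j)$, and increases the objective, a contradiction. So any two sets in the support are disjoint or nested.

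Give each $W$ in the support the interval $J_W=[a_W,a_W+\alpha_W)$, where $a_W=\sum_{W'\supsetneq W}\alpha_{W'}$. The sets containing a variable $U$ form a chain, and their intervals tile $[0,h(U))$. For $t\ge0$, the sets $W$ with $t\in J_W$ therefore partition $\{U:h(U)>t\}$. Extend them to a partition $\pi_t$ of $\mathbf X$ by putting the remaining variables, if any, in one block.

For nonempty $S$, let $\mu(S)=\min_{U\in S}h(U)$. Then
$$\pi_t(S)-1=|\{W:t\in J_W,\ W\cap S\neq\emptyset\}|-\mathbf 1[t<\mu(S)],$$
so $\int_0^\infty(\pi_t(S)-1)\,dt=h(S)-\mu(S)$. Take an optimal $x$, apply (1) to $\pi_t$, and integrate:
$$h(\mathbf X)-\mu(\mathbf X)\le\sum_jx_j\big(h(\mathbf Y_j)-\mu(\mathbf Y_j)\big)\le\sum_jx_j\,\frac{b-\mu(\mathbf Y_j)}p\le\frac\kappa p\,\big(b-\mu(\mathbf X)\big).$$
The middle step uses $(p,b)$-boundedness at a variable attaining $\mu(\mathbf Y_j)$. Since $\kappa\le p$ and $\mu(\mathbf X)\le b$, we obtain $h(\mathbf X)\le b$. ∎

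For the lower bound, take a rational optimal solution of the dual of (1) and clear denominators. This gives integers $y_\pi\ge0$ and $q\ge1$ with
$$\sum_\pi y_\pi(\pi(\mathbf Y_j)-1)\le q\quad\text{for all }j,\qquad\sum_\pi y_\pi(\pi(\mathbf X)-1)=q\kappa .$$
Let $\mathcal W$ contain $y_\pi$ copies of each block of each $\pi$. Every variable has $g(U)=L=\sum_\pi y_\pi$. Hence $\lambda\le q$ and $g(\mathbf X)=L+q\kappa$. By (2), the databases $D(\mathcal W,z)$ have $M_p\le z^{L+qp}$ and at least $z^{L+q\kappa}$ answers. For $p<\kappa$, letting $z$ grow completes the proof of Theorem 1.1. ∎

## 5 Geodesic Cycles

This section proves two facts about $\gamma=\gamma(Q)$. If it is small, then proper bags have no long gaps. If it is large, then the query is hard.

For $t\ge0$, let $c_t(B)$ be the number of components of the graph on $B$ that joins $U$ and $V$ when $d(U,V)\le t$. The first lemma adapts to bags an argument known for minimal separators [11, 12].

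**Lemma 5.1.** *If $B$ is proper, then $c_{\gamma/2}(B)=1$.*

*Proof.* Otherwise $B$ splits into nonempty sets $B_1,B_2$ at distance more than $\gamma/2\ge1$. Pick $U\in B_1$ and $V\in B_2$. They are nonadjacent, so some component $K$ of $H-B$ has $U,V\in\partial K$. Pick $Z\in B\setminus\partial K$. It is joined to each of $U$ and $V$ by an edge, or by a path through a component other than $K$. Adding a path from $U$ to $V$ through $K$ gives a closed walk. This walk uses exactly one edge of the set $F$ of edges between $K$ and $B_1$.

Let $C$ be a shortest closed walk that uses edges of $F$ an odd number of times. Suppose two positions on $C$ were closer in $H$ than along $C$. A shortest path between them would split $C$ into two shorter closed walks, one of them odd. Hence $C$ is a geodesic cycle, and its length is at most $\gamma$.

The cycle $C$ has an even number of edges between $K$ and $B$, so it also has an edge between $K$ and $B_2$. It thus meets both $B_1$ and $B_2$, which puts them within distance $\gamma/2$. This is a contradiction. ∎

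The second lemma implies Theorem 1.3(b). Its proof uses a long cycle to forget the name of a vertex one symbol at a time, which keeps all degrees small.

**Lemma 5.2.** *Under the Triangle Hypothesis, $\tau(Q)\ge1+\frac\delta2\lfloor\gamma/6\rfloor$.*

*Proof.* Let $r=\lfloor\gamma/6\rfloor$. We may assume $r\ge1$. Cut a geodesic cycle of length $\gamma$ into three arcs $A_1,A_2,A_3$, each of length at least $2r$, so that any two share an endpoint.

Among any three points $a_i\in A_i$, two are at distance at least $2r$. Indeed, the points cut the cycle into three gaps, and the largest has length at least $\gamma/3$. It lies within two of the arcs, so the other way around the cycle contains the third arc.

Say that an atom *sees* $i$ if one of its variables is at distance less than $r$ from $A_i$. An atom that saw all three indices would give points $a_i$ at pairwise distance at most $2r-1$. So each atom sees at most two indices.

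Let $G$ be a graph with edge set $E$ and no isolated vertices. Name its vertices by distinct strings in $[z]^r$, where $z=\lceil(2|E|)^{1/r}\rceil$. A triple $(v_1,v_2,v_3)$ of vertices gives each variable $U$ a value, which consists of the prefix of $v_i$ of length $\max(0,r-d(U,A_i))$ for $i=1,2,3$. The values in an atom depend only on those $v_i$ whose index it sees. Let $R_j$ contain the tuples given by all choices of those $v_i$. When there are two of them, we require that they form an edge of $G$.

A triangle of $G$ gives an answer to $Q$. Conversely, consider any answer. Each variable on $A_i$ holds a full name in position $i$. Consecutive variables share an atom, so they all hold the same name $v_i$. An atom containing the common endpoint of $A_i$ and $A_{i'}$ forces $v_iv_{i'}\in E$. Hence $G$ has a triangle.

Each relation has at most $2|E|$ tuples and is built in time $O(|E|\log|E|)$. Within an atom, the prefix lengths for a given index differ by at most one. Fixing one variable therefore leaves at most $z^2$ tuples, and
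$$M_p\le2|E|\,z^{2(p-1)}=O\big(|E|^{1+2(p-1)/r}\big).$$
If $Q$ is $\ell_p$-linear, the hypothesis forces $2(p-1)/r\ge\delta$. ∎

## 6 Proof of Theorem 1.2

### 6.1 The Upper Bound

Take a tree decomposition in which each bag has a connected cover by at most $k$ atoms. For each bag, join these atoms in an order that keeps every prefix connected. A prefix either has a single variable or is a query with $\kappa\le k$. By Theorem 1.1 it has at most $M_k(D)$ answers, so sort-merge joins take time $O(M_k(D)\log N)$.

Project the result onto the bag, and filter it by all atoms contained in the bag. The resulting relations form an acyclic join whose output is $Q(D)$. The counting version of Yannakakis' algorithm [25] finishes within the same time bound. ∎

### 6.2 The Lower Bound

We embed a constraint satisfaction problem into $Q$ by mapping its variables to connected sets, as in [21, 14]. Those reductions control how many sets meet an atom. Here we must control the load and the boundary separately, because only the boundary is multiplied by $p$.

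**Lemma 6.1.** *Let $\mathcal W$ be a family of sets that are connected in $H$. Let $\Gamma$ be the graph on $I$ in which two indices are adjacent if they lie in a common $I(\mathbf Y_j)$.*

*(a) $H$ has a tree decomposition whose bags satisfy $g(B)\le\mathrm{tw}(\Gamma)+1$.*

*(b) Under ETH, if $Q$ is $\ell_p$-linear and $\mathrm{tw}(\Gamma)\ge2$, then $L+p\lambda\ge\alpha_0\,\mathrm{tw}(\Gamma)/\log\mathrm{tw}(\Gamma)$.*

*Proof.* (a) In an optimal tree decomposition of $\Gamma$, replace each bag $J$ by $\{U:I(U)\subseteq J\}$. The new bag has $g$-value at most $|J|$. Each $I(\mathbf Y_j)$ is a clique of $\Gamma$, so each atom lies in a new bag. The nodes whose new bags contain $U$ form an intersection of subtrees, hence a subtree.

(b) Take an instance with primal graph $\Gamma$ and domain $[z]$. In $D(\mathcal W,z)$, keep a tuple of $R_j$ only if its assignment satisfies all constraints inside $I(\mathbf Y_j)$. This takes time $O(z^{L+\lambda}\log z)$.

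A satisfying assignment gives an answer to $Q$. Conversely, in any answer all variables of $W_i$ agree on coordinate $i$, because $W_i$ is connected. This defines an assignment $I\to[z]$, and it satisfies every constraint. By (2), the instance can be decided in time $O(z^{(L+p\lambda)(1+\varepsilon)})$ for every $\varepsilon>0$. Now apply Fact 3.4. ∎

The main step is to find a single family, with small boundary, that accounts for the connected cover number of all proper bags.

**Lemma 6.2.** *Let $s$ be as in Fact 3.3. There is a family of connected sets whose polymatroid satisfies:*

1. *$g(U)\le5s\gamma$ for every variable $U$;*
2. *$g(V|U)=O(s\log s\log\gamma)$ for adjacent $U,V$, with an absolute constant;*
3. *$g(B)\ge s\cdot\mathrm{cc}(B)/6$ for every proper $B$.*

We first derive the theorem from the lemma.

*Proof of Theorem 1.2(b).* Since $\tau\ge1$, we may assume $k\ge18$. Put $\xi=\log(ak)$. We have $\mathrm{tw}(H)+1\le ak$, so $\log s=O(\xi)$.

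Take the family of Lemma 6.2. By Lemma 6.1(a) and Fact 3.2, some tree decomposition has proper bags with $g(B)\le\mathrm{tw}(\Gamma)+1$. One of them has $\mathrm{cc}(B)\ge k$. Therefore
$$\mathrm{tw}(\Gamma)\ge sk/6-1\ge sk/12\ge3 .$$
By submodularity and property 2, the boundary is $\lambda=O(as\,\xi\log\gamma)$.

Suppose $Q$ is $\ell_p$-linear. Apply Lemma 6.1(b), use that $x/\log x$ increases for $x\ge3$, and divide by $s$. This gives
$$5\gamma+c_2\,p\,a\,\xi\log\gamma\ \ge\ c_1k/\xi \tag{3}$$
for constants $0<c_1\le1$ and $c_2>0$ independent of $Q$.

If $\gamma\ge c_1k/(10\xi)$, then Theorem 1.3(b), proved in Sec. 5, gives $p\ge\delta c_1k/(120\xi)$. Otherwise $\log\gamma\le\xi$, and (3) gives $p\ge c_1k/(2c_2a\xi^3)$. ∎

*Proof of Lemma 6.2.* We build one family for each scale $r\in\{1,2,4,\dots\}$ with $r\le\gamma$, and then combine them.

*A smooth partition of unity.* Fix $r$ and take the clusters of Fact 3.3. We weight them exponentially in the distance to their complement. Conroy and Filtser [10] use a related device to turn covers into padded decompositions. Put $\theta=\ln(s+1)/r$. With the convention $d(U,\emptyset)=\infty$, define for each cluster $C$
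$$\psi_C(U)=e^{\theta\min(r,\,d(U,\mathbf X\setminus C))}-1,\qquad\Psi(U)=\sum_C\psi_C(U),\qquad\varphi_C(U)=\frac{\psi_C(U)}{\Psi(U)} .$$
We have $\psi_C(U)=0$ for $U\notin C$. A cluster containing the ball of radius $r$ around $U$ has $\psi_C(U)=s$, so $\Psi(U)\ge s$.

Let $U,V$ be adjacent. Then
$$\psi_C(V)-\psi_C(U)\le(1-e^{-\theta})(\psi_C(V)+1)\le\theta\,(\psi_C(V)+1).$$
The left side is positive for at most $s$ clusters. Writing $x^+=\max(x,0)$, we get
$$\sum_C(\psi_C(V)-\psi_C(U))^+\le\theta(\Psi(V)+s)\le2\theta\,\Psi(V).$$
If $\Psi(V)\ge\Psi(U)$, then $\varphi_C(V)-\varphi_C(U)\le(\psi_C(V)-\psi_C(U))/\Psi(V)$, and hence
$$\sum_C(\varphi_C(V)-\varphi_C(U))^+\le2\theta. \tag{4}$$
The left side of (4) is symmetric in $U$ and $V$, because both vectors sum to one. So (4) holds for all adjacent pairs.

*The family at one scale.* Let $n_C(U)=\lceil sr\,\varphi_C(U)\rceil$. For each cluster $C$ and each integer $i\ge1$, add to the family the connected components of $\{U:n_C(U)\ge i\}$. Call the resulting polymatroid $g_r$. Then $g_r(U)=\sum_Cn_C(U)$, and at most $s$ terms are nonzero, so
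$$sr\le g_r(U)\le sr+s\le2sr. \tag{5}$$
Adjacent variables in the same level set lie in the same component. Thus, for adjacent $U,V$, inequality (4) gives
$$g_r(V|U)=\sum_C(n_C(V)-n_C(U))^+\le2\theta sr+s=s\,(2\ln(s+1)+1). \tag{6}$$

Given $B$, pick one variable from each of the components counted by $c_{6r}(B)$. These variables are more than $6r$ apart. Every set of the family lies in a cluster, so it contains at most one of them. By (5),
$$g_r(B)\ge sr\,c_{6r}(B). \tag{7}$$

*All scales.* Take all these families together, and add $s$ copies of every singleton. Then $g(B)=s|B|+\sum_rg_r(B)$. The scales sum to less than $2\gamma$, and there are at most $1+\log\gamma$ of them. So (5) and (6) give properties 1 and 2.

Let $B$ be proper. A minimum spanning tree of $B$ in the metric $d$ has exactly $c_t(B)-1$ edges longer than $t$. Its length is therefore the sum of $c_t(B)-1$ over integers $t\ge0$. By Lemma 5.1, the terms with $t\ge\gamma$ vanish. Replace the tree edges by shortest paths, and each edge of $H$ on these paths by an atom containing it. This gives a connected cover of $B$; if $|B|=1$, a single atom is one. Since $c_t$ is nonincreasing in $t$, we conclude that
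$$\mathrm{cc}(B)\le\sum_{0\le t<\gamma}c_t(B)\le6|B|+\sum_r6r\,c_{6r}(B)\le\frac6s\,g(B).$$
The second step groups the terms into the ranges $t<6$ and $6r\le t<12r$. The third step uses (7). ∎

## 7 Proof of Theorem 1.3

Part (b) was proved in Sec. 5. For part (a), we first reduce the problem to a statement about polymatroids. The reduction is the degree partitioning of [3, Sec. 2.2].

**Lemma 7.1.** *Suppose that, for every $b$, every $(p,b)$-bounded polymatroid $h$ admits a tree decomposition whose bags satisfy $h(B)\le b$. Then emptiness of $Q(D)$ can be decided in time $O(M_p(D)\,\mathrm{polylog}\,N)$, by an algorithm that does not need to know $p$.*

*Proof.* We use the following guarantee of PANDA [4]. Suppose the input satisfies a set of cardinality and maximum-degree constraints, and every polymatroid obeying their logarithmic versions admits a tree decomposition with $h(B)\le b$ for all bags. Then emptiness is decided in time $O((N+2^b)\,\mathrm{polylog}\,N)$.

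Let $M=M_p(D)$. Partition the tuples of each $R_j$ according to the numbers $\lfloor\log\deg(u)\rfloor$ of their entries $u$. Consider a part in which the number for column $U$ is $i$. That column has maximum degree at most $2^{i+1}$, and at most $M/2^{ip}$ distinct values.

Choose one part of each relation. Run PANDA with the actual number of distinct values and the actual maximum degree of each column as constraints. Every polymatroid obeying them is $(p,\log M+p)$-bounded, so the run takes time $O(M\,\mathrm{polylog}\,N)$. There are polylogarithmically many choices of parts. ∎

From now on, let
$$w=\mathrm{subw}(Q),\qquad\Lambda=4w\gamma,\qquad p=32w\Lambda=128w^2\gamma .$$
We use the *layering partition* of $H$ [8]. Fix a root variable $O$, and call $f(U)=d(O,U)$ the depth of $U$. Two variables of depth $i$ are in the same *class* if some path joins them without visiting a depth smaller than $i$. An atom has variables of at most two depths, and those of equal depth are in one class. So every atom meets at most two classes.

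The next proof adapts an argument used for tree-length [13].

**Lemma 7.2.** *Every class has diameter at most $\Lambda-2\gamma$ in $H$.*

*Proof.* Let $U,V$ lie in one class of depth $i$, and put $f'(Z)=d(U,Z)$. Let $g(S)=(|f(S)|+|f'(S)|)/4$, where $f(S)$ and $f'(S)$ are the sets of values taken on $S$. This is a polymatroid, and it is at most $1$ on atoms. So some tree decomposition has proper bags with $g(B)\le w$.

Take shortest paths from $O$ to $U$ and from $O$ to $V$, and a path from $U$ to $V$ that stays at depth at least $i$. The three paths pairwise intersect. By the Helly property of subtrees, one bag $B$ meets all of them, say in $A$, $A'$ and $A''$ respectively.

By Lemma 5.1, consecutive values of $f$ on $B$ differ by at most $\gamma/2$. So $f$ varies on $B$ by at most $\rho=(|f(B)|-1)\gamma/2$. Likewise, $f'$ varies by at most $\rho'=(|f'(B)|-1)\gamma/2$. Since $f(A'')\ge i$, we have $d(A,U)=i-f(A)\le\rho$, and similarly $d(A',V)\le\rho$. Therefore
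$$d(U,V)\le f'(A')+\rho\le f'(A)+\rho'+\rho\le2\rho+\rho'\le(4w-2)\gamma.\qquad∎$$

**Lemma 7.3.** *Every $(p,b)$-bounded polymatroid $h$ admits a tree decomposition whose bags satisfy $h(B)\le b$.*

*Proof.* Define the *slack* of a variable as $e(U)=(b-h(U))/p\ge0$. Then $h(\mathbf Y_j|U)\le e(U)$ whenever $U\in\mathbf Y_j$.

*The slack varies slowly.* For adjacent $U,V$ we have $h(U)\le h(V)+e(V)$, which rearranges to $e(U)\ge(1-1/p)\,e(V)$. If the slack vanishes somewhere, it therefore vanishes everywhere. In that case $h(\mathbf X)=b$ by connectivity, and one bag suffices. So assume that the slack is positive.

Suppose $d(U,V)\le p/2$ and $V\in\mathbf Y_j$. Bernoulli's inequality, followed by the chain rule along a shortest path, gives
$$e(V)\le2e(U),\qquad h(V|U)\le h(\mathbf Y_j|U)\le2\,(d(U,V)+1)\,e(U). \tag{8}$$

*A rescaled polymatroid.* The slack can differ greatly between distant variables, so we normalize each class separately. Choose a representative $U_C$ in each class $C$, and define
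$$g(S)=\frac14\sum_{C:\;C\cap S\ne\emptyset}\left(1+\frac{h(S\cap C\,|\,U_C)}{2\Lambda\,e(U_C)}\right).$$
This is a nonnegative combination of step functions and of the polymatroids $S\mapsto h(S\cap C|U_C)$, so it is a polymatroid. An atom meets at most two classes. For each of them the fraction is at most $1$, by (8) and Lemma 7.2. Hence $g(\mathbf Y_j)\le1$, and some tree decomposition has proper bags with $g(B)\le w$.

*Bounding a bag.* Let such a bag $B$ meet the classes $C_1,\dots,C_q$, with representatives $U_1,\dots,U_q$. The inequality $g(B)\le w$ says that
$$q+\sum_{i=1}^q\frac{h(B\cap C_i|U_i)}{2\Lambda\,e(U_i)}\le4w. \tag{9}$$
By Lemma 5.1, we can number the classes so that each $B\cap C_i$ with $i>1$ is within distance $\gamma/2$ of $B\cap C_{i'}$ for some $i'<i$. Lemma 7.2 then gives $d(U_i,U_{i'})+1\le2\Lambda$. All representatives are thus within distance $2\Lambda q\le8w\Lambda\le p/2$ of $U_1$.

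Write $e_1=e(U_1)$. By (8), we have $e(U_i)\le2e_1$ and $h(U_i|U_{i'})\le8\Lambda e_1$. Combining these bounds with (9),
$$\begin{aligned}h(B)&\le h(U_1)+\sum_{i>1}h(U_i|U_{i'})+\sum_ih(B\cap C_i|U_i)\\&\le h(U_1)+8\Lambda e_1q+4\Lambda e_1(4w-q)\\&\le h(U_1)+32w\Lambda\,e_1=h(U_1)+p\,e_1=b.\qquad∎\end{aligned}$$

Lemmas 7.1 and 7.3 together prove Theorem 1.3(a).

*Proof of Corollary 1.4.* If both parameters are bounded, then the algorithm of Lemma 7.1 satisfies item 1, because $M_p$ is nondecreasing in $p$. Conversely, assume item 1. Every query in $\mathcal Q$ is then $\ell_p$-linear, so $\gamma\le12p/\delta$ by Theorem 1.3(b). Since $M_p\le N^p$, the algorithm runs in time $f'(Q)N^{p+1}$ for a computable $f'$. By Fact 3.5, the submodular width is bounded. ∎

## 8 Conclusions

For connected queries without self-joins, we have found the exact norm at which the output size becomes linear. For bounded arity, and under ETH and the Triangle Hypothesis, the corresponding norm for deciding emptiness is the connected cover width, up to a polylogarithmic factor. For unbounded arity, the same hypotheses leave exactly two obstacles to using one norm for a recursively enumerable class: large submodular width and long geodesic cycles.

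Two quantitative gaps remain. Theorem 1.2(b) loses three logarithms: one from Fact 3.4, one from smoothing the cover, and one from summing over scales. We also do not know whether the square of the submodular width in Theorem 1.3(a) is necessary.
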